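\documentclass[conference, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Cube-Root Law for the Peak-Limited Gaussian Relay Channel with Nearly Perfect Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian source is sent over a Gaussian relay channel whose relay has side information with correlation coefficient $\rho$. At $\rho=1$ the two terminals can beamform perfectly. The excess squared-error distortion over this limit is studied for small $\eps=1-\rho^2$, uniformly in the source-relay power gain $\alpha\in[0,1]$. Suppose that both terminals obey an average power constraint and a common finite limit, larger than $\pi e/2$, on the peak-to-average power ratio. Then, for any fixed positive powers and bandwidth ratio, the least excess distortion is shown to lie between constant multiples of $\min\{\eps^{1/3},\eps/\alpha\}$ and $\min\{(\eps\log\frac1\eps)^{1/3},\eps/\alpha\}$. The cut-set bound shows no excess at all. Without the peak limit, the upper bound still holds, and a weaker lower bound of order $\min\{\eps^{1/2},\eps/\alpha\}$ is proved for every bandwidth ratio other than one.
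\end{abstract}

\section{Introduction}

Neighboring sensors often observe almost the same signal. If their observations were identical, they could compute the same codeword, and their transmissions would add coherently at the access point. A small discrepancy upsets this, because long quantizers tend to map nearby inputs to different indices. A helping sensor can listen to its neighbor and resolve the discrepancy, as in the relay channel \cite{CEG}. Alternatively, the two sensors can use a code that tolerates it.

Both options appear in the work of G\"und\"uz et al.\ on relays with correlated side information. In the \emph{source cooperation} schemes of \cite{GNEG}, the relay discards what it hears. In the \emph{joint source-channel decode-and-forward} (jDF) scheme of \cite{GEGP}, it recovers the quantized source from what it hears and from its side information. These papers compare such schemes and their hybrids numerically with the cut-set bound. The lossless problem is treated in \cite{GEGP2}.

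Here we ask how fast the minimum distortion $D_{min}$ approaches its full-cooperation value $D_*$ as $\eps=1-\rho^2\to0$, and how strong the source-relay link must be before listening changes the answer. The available lower bounds say little about this. The cut-set bound equals $D_*$ as soon as $\eps\le D_*$. Without a source-relay link, bounds based on maximal correlation \cite{KU,LT} limit the input correlation to $\rho$, which costs only order $\eps$.

The closest work on the coding side concerns sources with an almost common part. Dueck \cite{Dueck} showed that short blocks can preserve coordination over a multiple access channel. Wagner, Kelly and Altu\u{g} \cite{WKA} found a related effect in distributed compression. Shirani and Pradhan \cite{SP} and Padakandla \cite{Pad} developed schemes that combine short inner codes with long outer codes. We borrow this architecture. To our knowledge, the order of the unavoidable loss has not been determined for the relay problem.

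In this paper, we find that order, up to a factor $(\log\frac1\eps)^{1/3}$, when the model of \cite{GEGP} is supplemented by any finite limit above $\pi e/2$ (about $6.3$ dB) on the peak-to-average power ratio. For small $\eps$ and every source-relay gain $\alpha\in[0,1]$,
\begin{align}
c_1\min\Big\{\eps^{1/3},\frac{\eps}{\alpha}\Big\}&\le D_{min}-D_*\nonumber\\
&\le c_2\min\Big\{\Big(\eps\log\frac1\eps\Big)^{1/3},\frac{\eps}{\alpha}\Big\}.\label{main}
\end{align}
The positive constants depend only on the powers, the relay-destination gain, the peak limit and the bandwidth ratio. The lower bound covers all codes of all lengths. Thus listening starts to matter near $\alpha=\eps^{2/3}$, and no hybrid has a better exponent than the better of jDF and source cooperation. With average power constraints alone, we prove (\ref{main}) with $\eps^{1/2}$ in place of $\eps^{1/3}$ on the left, provided that the bandwidth ratio is not one.

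\section{System Model}

The source terminal observes $S_1\in\mathbb R^m$ and the relay observes $S_2\in\mathbb R^m$. The coordinate pairs are independent and identically distributed (i.i.d.) and jointly Gaussian, with zero means, unit variances and correlation $\rho\in(0,1)$. We put $\eps=1-\rho^2$. The destination has no side information. For a bandwidth ratio $b>0$, the channel is used $n=\lfloor bm\rfloor$ times:
\begin{align}
Y_1(t)&=\sqrt\alpha\,X_1(t)+Z_1(t),\\
Y(t)&=X_1(t)+\sqrt\beta\,X_2(t)+Z(t).
\end{align}
The noises are i.i.d.\ standard Gaussian, independent of each other and of the sources. The vector $X_1$ is a function of $S_1$. The relay input $X_2(t)$ is a function of $S_2$ and $Y_1(1),\dots,Y_1(t-1)$. The estimate $\hat S$ is a function of $Y$. For $i=1,2$ we require
\begin{equation}\label{power}
E|X_i|^2\le nP_i,\qquad |X_i(t)|\le\kappa\sqrt{P_i}.
\end{equation}
Throughout, $P_1,P_2,\beta>0$, $0\le\alpha\le1$ and $\pi e/2<\kappa^2\le\infty$. The Gaussian model of \cite{GEGP} has $\kappa=\infty$ and $b=1$.

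\begin{defn}
The minimum distortion $D_{min}$ is the infimum of $E|S_1-\hat S|^2/m$ over all $m$ and all codes satisfying (\ref{power}).
\end{defn}

Logarithms are natural, and $\eps/0=\infty$. Constants, including those in $O(\cdot)$, may depend on $(b,P_1,P_2,\beta,\kappa)$, but never on $\eps$, $\alpha$, $m$ or the code. For random vectors of any length, we write $\langle A,B\rangle=E[A\cdot B]/m$ and $\|A\|^2=\langle A,A\rangle$.

Let $U_i=X_i/\sqrt{P_i}$, $a_1=\sqrt{P_1}$, $a_2=\sqrt{\beta P_2}$ and $a=a_1+a_2$. Then $Y=X+Z$, where $X=a_1U_1+a_2U_2$ has average power at most $a^2$ and amplitude at most $a\kappa$. Let $C$ be the capacity of the scalar Gaussian channel under these two constraints. Let $aU^*$ be its optimal input and $Q^*$ the corresponding output law. Define
\[
D_*=e^{-2bC},\qquad \Phi=1/D_*-1 .
\]
By the separation theorem, $D_{min}\ge D_*$, and $D_*$ is the minimum distortion when $S_2=S_1$.

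We use Smith's theorem \cite{Smith} in the following form. For $\kappa<\infty$ there is a $\lambda\ge0$ such that the analytic function
\begin{equation}\label{slack}
w(x)=C+\lambda(x^2-a^2)-\KL\big(\mathcal N(x,1)\,\|\,Q^*\big)
\end{equation}
is nonnegative on $[-a\kappa,a\kappa]$. Its zeros in this interval form a finite set $\mathcal X^*$, which contains the support of $aU^*$.

Our assumption on $\kappa$ gives $\lambda>0$. Indeed, if $\lambda=0$, every input on the interval would have mutual information at most $C\le\frac12\log(1+a^2)$. But by the entropy power inequality, the uniform input attains at least $\frac12\log(1+2a^2\kappa^2/(\pi e))$. For $\kappa=\infty$, (\ref{slack}) holds with $w=0$ and $\lambda=1/(2+2a^2)$.

\section{Achievable Schemes}

We use one scheme in which the relay decodes and one in which it never listens.

\begin{thm}\label{t:ach}
Let $\pi e/2<\kappa^2\le\infty$ and $b>0$. For all sufficiently small $\eps$ and all $\alpha\in[0,1]$,
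\[
D_{min}-D_*=O\Big(\min\Big\{\Big(\eps\log\frac1\eps\Big)^{1/3},\frac\eps\alpha\Big\}\Big).
\]
The first term is achieved by a relay that ignores $Y_1$.
\end{thm}

Both schemes use a rate $R\in[bC/2,bC]$ and the test channel
\begin{equation}\label{test}
\tilde S=(1-d)S+\mathcal N(0,d(1-d)),\qquad d=e^{-2R},
\end{equation}
which has mutual information $R$ and distortion $d$.

\subsection{Joint Source-Channel Decode-and-Forward (jDF)}

A time-division form of jDF \cite{GEGP} suffices. The source quantizes $S_1$ with a long code for (\ref{test}). By Wyner--Ziv binning \cite{WZ}, the relay can recover the codeword from $S_2$ and a message of any rate above
\[
\tfrac12\log(1+\eps(1/d-1))\le\eps\Phi/2 .
\]
Mutual information is concave in the signal-to-noise ratio (SNR), so antipodal signaling gives the source-relay link a rate of at least a constant times $\alpha$. The message therefore takes $O(\eps/\alpha)$ channel uses per sample. In the remaining time, the terminals send the quantization index coherently at a rate approaching $C$. This allows $R=bC-O(\eps/\alpha)$, and so $d-D_*=O(\eps/\alpha)$. If $\eps/\alpha$ is not small, this bound is trivial.

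\subsection{Source Cooperation with Short Quantizers}

Now the terminals quantize separately, in blocks of $k$ samples. Short channel codes operated reliably would lose order $k^{-1/2}$ in rate, while one long code would let a single disagreement spoil a whole codeword. We use a random trellis code of unit memory \cite{Vit,Lee}, which avoids both losses. For now, all three terminals share some randomness, denoted by $\Omega$.

\emph{Quantization.} We use the Poisson functional representation \cite{LEG}. Let $\nu_0=\mathcal N(0,(1-d)I_k)$. For $s\in\mathbb R^k$, let $L_s$ be the density, with respect to $\nu_0$, of the output of (\ref{test}) on input $s$. Draw $\tilde S_1,\tilde S_2,\dots$ i.i.d.\ from $\nu_0$, and let $t_1<t_2<\cdots$ be an independent unit-rate Poisson process. The index of $s$ is
\[
K(s)=\arg\min_j\, t_j/L_s(\tilde S_j).
\]
The selected point $\tilde S=\tilde S_{K(s)}$ has law $L_s\nu_0$, and by \cite[Lemma 3]{LA},
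\begin{equation}\label{index}
E[K(s)\mid\tilde S]\le L_s(\tilde S)+1 .
\end{equation}

Nearby inputs usually get the same index, by a known computation (see \cite{AS}). A point $(u,t)$ is selected for both $s$ and $s'$ exactly when no point $(v,t')$ has $t'<tM(u,v)$, where
\[
M(u,v)=\max\{L_s(v)/L_s(u),\,L_{s'}(v)/L_{s'}(u)\}.
\]
Integrating the probability of this event over $(u,t)$ gives
\begin{align*}
P\{K(s)=K(s')\}&=\int\frac{\nu_0(du)}{\int M(u,v)\,\nu_0(dv)}\\
&\ge\frac{\int\min(L_s,L_{s'})\,d\nu_0}{\int\max(L_s,L_{s'})\,d\nu_0}\ge1-2\,\mathrm{TV},
\end{align*}
where TV is the total variation distance between the two output laws. Their relative entropy is $(1-d)|s-s'|^2/(2d)$. By Pinsker's inequality, the source and the relay disagree on a block with probability
\begin{equation}\label{mis}
p=O(\sqrt{k\eps}).
\end{equation}

\emph{Transmission.} A frame consists of $k$ blocks, each with its own Poisson process. Let $K=(K_1,\dots,K_k)$ be the indices found by the source and $K'$ those found by the relay. Indices numbered $0$ and $k+1$ are set to $1$. The frame is sent in $k+1$ segments of length $\ell=\lceil kR/C\rceil$. For every segment $j$ and every pair of indices, draw an independent codeword $u_j(\cdot,\cdot)$ whose entries are i.i.d.\ copies of $U^*$. In segment $j$, the terminals use
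\[
U_1=u_j(K_{j-1},K_j),\qquad U_2=u_j(K'_{j-1},K'_j).
\]
The destination need not decode a frame by itself. It is enough that little uncertainty remains.

\begin{lem}\label{l:frame}
Uniformly in $R\in[bC/2,bC]$ and $k\ge2$, the output $Y$ of one frame satisfies
\[
H(K|Y,\Omega)=O(k\log k+k^2p).
\]
\end{lem}

\begin{IEEEproof}
Call segment $j$ bad if $(K_{j-1},K_j)\ne(K'_{j-1},K'_j)$. Form $Y^\circ$ by replacing the output of each bad segment with $a\,u_j(K_{j-1},K_j)$ plus fresh noise. Then $Y^\circ$ is distributed as if the relay knew $K$. Let $B\in\{0,1\}^k$ mark the blocks with $K_l\ne K_l'$. On average, at most $2kp$ segments are bad. Mutual information across unit Gaussian noise is at most half the input energy, so
\begin{align*}
I(K;Y^\circ|Y,\Omega)&\le H(B)+I(K;Y^\circ|Y,B,\Omega)\\
&\le k\log2+a^2\ell kp .
\end{align*}
It remains to show that $H(K|Y^\circ,\Omega)=O(k\log k)$.

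Let $\iota_l$ be the value of $\log L_s(\tilde S)$ in the source's block $l$. Let $\sigma_j$ be the information density, relative to $Q^*$, between the source's codeword and $Y^\circ$ in segment $j$. All these variables are independent and have variances $O(k)$. Their means are $E\iota_l=kR$ and $E\sigma_j=\ell C\ge kR$.

The weights $q(i)=i^{-1-1/k}/(k+1)$ sum to at most one. Since $Ee^{-\iota_l}=1$, (\ref{index}) gives
\[
E(\log K_l-\iota_l)_+\le\log E[1+K_le^{-\iota_l}]\le\log3 .
\]
In particular, $E\log K_l=O(k)$. Hence
\begin{equation}\label{length}
E(-\log q(K_l)-\iota_l)_+=O(\log k).
\end{equation}

We bound $H(K|Y^\circ,\Omega)$ by the expected log-loss of the posterior computed from the prior weights $\prod_l q$. Consider a competing index sequence that differs from $K$ exactly on $T\subset\{1,\dots,k\}$. In the segments $T^+=T\cup(T+1)$, it uses codewords that are independent of the source's codewords and of $Y^\circ$. Averaged over these codewords, its likelihood ratio against $K$ is $\prod_{j\in T^+}e^{-\sigma_j}$. Jensen's inequality gives
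\begin{align*}
H(K|Y^\circ,\Omega)&\le E\log\sum_Te^{\Gamma(T)}\le k\log2+E\max_T\Gamma(T),\\
\Gamma(T)&=-\sum_{l\in T}\log q(K_l)-\sum_{j\in T^+}\sigma_j .
\end{align*}
The size of $T^+\setminus T$ is the number $r(T)$ of runs of consecutive elements in $T$. Put $\Lambda=kR/2$. Then
\[
E(\Lambda-\sigma_j)_+\le\operatorname{Var}(\sigma_j)/(4\Lambda)=O(1).
\]
Let $\zeta_l$ be $\iota_l-\sigma_l$ minus its mean, which is nonpositive. With (\ref{length}), we obtain $E\max_T\Gamma(T)\le O(k\log k)+EA_k$, where
\[
A_l=\max_{T\subset\{1,\dots,l\}}\Big[\sum_{i\in T}\zeta_i-\Lambda\,r(T)\Big].
\]

Let $A_l'$ be the same maximum restricted to sets containing $l$. Put $y_l=(A_l'-A_l+\Lambda)_+$, with $A_0=y_0=0$. Element $l+1$ either extends a run or starts one, so
\[
A'_{l+1}=\zeta_{l+1}+\max\{A_l',A_l-\Lambda\}.
\]
Writing $x=y_l+\zeta_{l+1}$, we get
\[
A_{l+1}=A_l+(x-\Lambda)_+,\qquad y_{l+1}=\min\{x_+,\Lambda\}.
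\]
Therefore $2\Lambda A_{l+1}+y_{l+1}^2\le2\Lambda A_l+x^2$. Since $\zeta_{l+1}$ is centered and independent of $y_l$, induction gives $2\Lambda EA_k\le\sum_lE\zeta_l^2=O(k^2)$. Thus $EA_k=O(k)$.
\end{IEEEproof}

\emph{Completing the transmission.} Send many frames with independent shared randomness. Then let the source alone send a Slepian--Wolf bin index of all its quantization indices, over the direct link, at a fixed rate below that link's capacity. By Lemma \ref{l:frame} and (\ref{mis}), the destination recovers these indices with vanishing error probability after a total of
\[
\frac RC+O\Big(\frac{\log k}{k}+\sqrt{k\eps}\Big)
\]
channel uses per sample. Take $k=\lceil\eps^{-1/3}(\log\frac1\eps)^{2/3}\rceil$. The total is then strictly below $b$ for some $R=bC-O((\eps\log\frac1\eps)^{1/3})$.

The destination outputs the decoded points, or zero if their total energy exceeds $2m$. The expected distortion tends to $d$. Given the shared randomness, the expected energies spent on the frames are sums of i.i.d.\ terms. Since a positive fraction of the channel uses is idle, the law of large numbers shows that (\ref{power}) holds with probability tending to one. Hence some fixed realization satisfies (\ref{power}) and has distortion at most $d+o(1)$. This proves Theorem \ref{t:ach}.

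\section{Lower Bounds on the Distortion}

We now show that a near-optimal encoder must be insensitive to a small rotation of the source. If it were too insensitive, repeated observations of one channel input would reveal more about the source than that input can contain.

\begin{thm}\label{t:conv}
In each of the following cases, there is a $c>0$ such that the bound holds for all sufficiently small $\eps$, uniformly in $\alpha\in[0,1]$.
\begin{enumerate}
\item If $\pi e/2<\kappa^2<\infty$ and $b>0$, then
\[D_{min}-D_*\ge c\min\{\eps^{1/3},\eps/\alpha\}.\]
\item If $\kappa=\infty$ and $b\ne1$, then
\[D_{min}-D_*\ge c\min\{\eps^{1/2},\eps/\alpha\}.\]
\end{enumerate}
\end{thm}

Consider a code with the optimal decoder $\hat S=E[S_1|Y]$ and distortion $D=D_*+\delta$. Write $f(S_1)=aU_1$.

\subsection{Stability Along a Rotation}

\begin{lem}\label{l:coh}
We have $\|U_1-U_2\|^2=O(\delta)$, and hence $\|X-f(S_1)\|^2=O(\delta)$. Moreover,
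\[
\sum_tE\,w(X(t))=O(\delta m),\quad I(S_1;Y_1|S_2)=O(\alpha\delta m).
\]
\end{lem}

\begin{IEEEproof}
The rate-distortion bound and (\ref{slack}) give
\begin{align*}
m\Big(bC-\frac{\delta}{2D_*}\Big)&\le I(S_1;Y)\\
&\le nC+\lambda(E|X|^2-na^2)-\sum_tE\,w(X(t)).
\end{align*}
Also, $|X|^2=a(a_1|U_1|^2+a_2|U_2|^2)-a_1a_2|U_1-U_2|^2$, so
\[
E|X|^2-na^2\le-a_1a_2E|U_1-U_2|^2 .
\]
Since $\lambda>0$ and $w\ge0$, all claims but the last follow.

For the last claim, note that $U_2(t)$ is determined by $S_2$ and the past of $Y_1$. The entropy of $Y_1(t)$ given these is therefore at most that of $\sqrt{\alpha P_1}(U_1(t)-U_2(t))+Z_1(t)$. The Gaussian entropy bound yields $I(S_1;Y_1|S_2)\le\frac12\alpha P_1E|U_1-U_2|^2$.
\end{IEEEproof}

We will join many small rotations into a larger one, as in the subadditivity of rotation sensitivity \cite{KO}. Because the relay listens, Lemma \ref{l:coh} gives stability only under a perturbed rotation. Optimal transport controls the perturbation.

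\begin{lem}\label{l:path}
Let $\theta=\arccos\rho^2$, let $N\ge1$ be an integer, and put $\phi=N\theta$ and $\eta=\sqrt{\alpha\delta/\eps}$. There are jointly distributed pairs $(W_j,G_j)$, $0\le j\le N$, each with law $\mathcal N(0,I_{2m})$, such that
\begin{align}
\|f(W_{j+1})-f(W_j)\|^2&=O(\delta),\label{step}\\
\|W_0-W_N\cos\phi+G_N\sin\phi\|&=O(\eta\phi^2),\label{pos}\\
\|G_0-W_N\sin\phi-G_N\cos\phi\|&=O(\eta\phi).\label{vel}
\end{align}
\end{lem}

\begin{IEEEproof}
Let $S'$ be a conditionally independent copy of $S_1$ given $(S_2,Y_1)$. Both $f(S_1)$ and $f(S')$ are within $O(\sqrt\delta)$ of $aU_2$ in the norm $\|\cdot\|$, so $\|f(S_1)-f(S')\|^2=O(\delta)$.

Let $\nu$ be the law of $(S_1,G)$, where $G=(S'-S_1\cos\theta)/\sin\theta$. If $S_1$ and $S'$ were independent given $S_2$, then $\nu$ would be standard Gaussian. By data processing,
\begin{align*}
\KL(\nu\,\|\,\mathcal N(0,I_{2m}))&\le I(S_1;S'|S_2)\\
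&\le I(S_1;Y_1|S_2)=O(\alpha\delta m).
\end{align*}
Define the rotation
\[
\Psi(s,g)=(s\cos\theta+g\sin\theta,\ -s\sin\theta+g\cos\theta),
\]
and let $\nu'$ be the image of $\nu$ under $\Psi$. It has the same relative entropy. The first components of $\nu$ and $\nu'$ are $S_1$ and $S'$, which are exactly standard Gaussian.

Talagrand's inequality \cite{Tal} states that any law can be coupled to the standard Gaussian law with mean squared distance at most twice their relative entropy. Apply it conditionally on the first component. Each of $\nu$ and $\nu'$ is then coupled to $\mathcal N(0,I_{2m})$ so that the first component is unchanged and the second moves by $O(\sqrt{\alpha\delta})$ in $\|\cdot\|$.

Starting from a standard Gaussian pair $(W_j,G_j)$, use the first coupling to reach law $\nu$, apply $\Psi$, and use the second coupling to return to a standard Gaussian pair $(W_{j+1},G_{j+1})$. Then $(W_j,W_{j+1})$ has the law of $(S_1,S')$, which proves (\ref{step}).

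The difference $(W_0,G_0)-\Psi^{-N}(W_N,G_N)$ is a sum of $2N$ terms $\Psi^{-i}(0,\xi)$, with $0\le i\le N$ and $\|\xi\|=O(\sqrt{\alpha\delta})$. The first component of such a term carries the factor $|\sin i\theta|\le\phi$. Finally, $\theta^2\ge2\eps$, so $N\sqrt{\alpha\delta}\le\eta\phi$.
\end{IEEEproof}

\subsection{Repeating the Transmission}

In this subsection, we consider a sequence of parameters $(\eps,\alpha,N)$ and codes along which
\begin{equation}\label{regime}
\phi\to0,\qquad\delta/\phi^2\to0,\qquad\eta\to0 .
\end{equation}
Limits refer to this sequence, and $o(m)$ means $m\cdot o(1)$. Given the path of Lemma \ref{l:path}, run the code with $W_N$ as its source, drawing fresh side information and fresh noises. From now on, $X$, $Y$ and $\hat S$ refer to this run.

\begin{lem}\label{l:lin}
Under (\ref{regime}), $F=E[\hat S|W_0]$ satisfies
\[
\|F-(1-D_*)W_0\|\to0,\quad \|\hat S-F\|^2\to D_*(1-D_*).
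\]
\end{lem}

\begin{IEEEproof}
We have $\|\hat S\|^2=\langle\hat S,W_N\rangle=1-D$ and $\langle\hat S,G_N\rangle=0$. By (\ref{pos}), (\ref{vel}) and the independence of $W_0$ and $G_0$,
\begin{align*}
\langle\hat S,W_0\rangle&=(1-D)\cos\phi+o(\phi^2),\\
\langle\hat S-F,G_0\rangle&=\langle\hat S,G_0\rangle=(1-D_*)\phi+o(\phi).
\end{align*}
Put $v=\|\hat S-F\|^2$. Estimate $W_0$ by the best multiple of $\hat S$, and $G_0$ by the best multiple of $\hat S-F$. The errors per sample are
\begin{align*}
d_1&=1-\frac{\langle\hat S,W_0\rangle^2}{1-D}=D_*\big(1+\Phi\phi^2+o(\phi^2)\big),\\
d_2&=1-\langle\hat S,G_0\rangle^2/v .
\end{align*}
Since $I(W_0;Y)+I(G_0;Y|W_0)\le I(X;Y)\le bmC$, the rate-distortion bound gives $d_1d_2\ge D_*$. Thus $1-d_2\le\Phi\phi^2+o(\phi^2)$, and
\[
v\ge(1-D_*)^2/\Phi-o(1)=D_*(1-D_*)-o(1).
\]
It follows that $\|F\|^2=1-D-v\le(1-D_*)^2+o(1)$. Together with $\langle F,W_0\rangle\to1-D_*$, this proves both claims.
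\end{IEEEproof}

We also need a continuity estimate. If the standard Gaussian vector $Z$ is independent of $(A,B,V)$, then
\begin{equation}\label{cont}
\sqrt{I(A;A+Z|V)}\le\sqrt{I(B;B+Z|V)}+\sqrt{\tfrac12E|A-B|^2}.
\end{equation}
To see this, split $Z$ into independent parts of variances $1-s$ and $s$, add them to $B$ and $A-B$, and reveal both sums. Concavity in the SNR gives
\[
I(A;A+Z|V)\le\frac{I(B;B+Z|V)}{1-s}+\frac{E|A-B|^2}{2s}.
\]
Minimizing over $s$ proves (\ref{cont}).

\begin{lem}\label{l:rep}
Assume (\ref{regime}), and suppose that $\|X-X^\circ\|\to0$ for some function $X^\circ$ of $W_0$. For $\gamma\ge1$ and $\tau\ge0$, let $V=\sqrt\tau W_0+Z_V$, with independent standard Gaussian noise $Z_V$. Define
\[
g(\gamma,\tau)=\tfrac1mI(W_0;\sqrt\gamma X^\circ+Z,V),\quad J=1+\tau+\gamma\Phi .
\]
Then $\liminf g(\gamma,\tau)\ge\frac12\log J$.
\end{lem}

\begin{IEEEproof}
Let $M=\lceil\gamma\rceil$, and choose $r\in[0,1)$ with $r+(1-r)/M=1/\gamma$. Given $W_0$, make $M$ copies of the path and the run. The copies are conditionally independent, except that their destination noises are jointly Gaussian with pairwise correlation $r$.

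The maximal correlation of two such noise vectors is $r$. Hence the deviations $\hat S^{(i)}-F$ have pairwise inner products at most $rv$, where $v=\|\hat S-F\|^2$. The average $\bar S$ of the $M$ estimates therefore satisfies $\|\bar S-F\|^2\le v/\gamma$. By Lemma \ref{l:lin},
\[
\bar S/(1-D_*)=W_0+\Xi+o(1),\quad\|\Xi\|^2\le1/(\gamma\Phi)+o(1),
\]
where $\Xi=(\bar S-F)/(1-D_*)$ is orthogonal to $W_0$ and $Z_V$. Estimate $W_0$ by
\[
\big(\gamma\Phi\,\bar S/(1-D_*)+\sqrt\tau V\big)/J .
\]
The error is $(-W_0+\gamma\Phi\,\Xi+\sqrt\tau Z_V)/J+o(1)$, whose squared norm is at most $1/J+o(1)$. Thus
\[
I(W_0;Y^{(1)},\dots,Y^{(M)},V)\ge\tfrac m2\log J-o(m).
\]

Given $V$, the information that the $M$ outputs carry about $W_0$ is at most what they carry about their inputs. Whiten the noises and apply (\ref{cont}). Replacing every input by $X^\circ$ changes the latter information by $o(m)$. After this replacement, the mean of the outputs is a sufficient statistic, and its noise variance is $1/\gamma$.
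\end{IEEEproof}

\subsection{Finite Peak-to-Average Power Ratio}

Suppose that the first part of Theorem \ref{t:conv} fails. Then there is a sequence of parameters and codes with
\[
\eps\to0,\qquad\delta=o(\min\{\eps^{1/3},\eps/\alpha\}).
\]
Take $N=\lceil\eps^{-1/3}\rceil$. Since $\theta\sim\sqrt{2\eps}$, the angle $\phi$ has order $\eps^{1/6}$. Hence (\ref{regime}) holds, and $N\delta\to0$.

Let $\bar f$ be $f$ with each coordinate rounded to the nearest point of $\mathcal X^*$. Fix $\sigma>0$. On $[-a\kappa,a\kappa]$, the function $w$ is bounded away from zero at distance $\sigma/2$ or more from $\mathcal X^*$. By Lemma \ref{l:coh} and Markov's inequality, the expected number of coordinates of $f(S_1)$ farther than $\sigma$ from $\mathcal X^*$ is at most $c_\sigma\delta m$. Since $f$ has bounded coordinates and $\sigma$ is arbitrary, $\|f(S_1)-\bar f(S_1)\|\to0$.

Now let $\sigma$ be one third of the smallest spacing in $\mathcal X^*$. Suppose that $\bar f(W_j)$ and $\bar f(W_{j+1})$ differ in some coordinate. Then either one of the unrounded values is farther than $\sigma$ from $\mathcal X^*$, or the two unrounded values differ by at least $\sigma$. By (\ref{step}), the expected Hamming distance between these vectors is $O(\delta m)$. The triangle inequality for Hamming distance gives
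\begin{equation}\label{ham}
\|\bar f(W_N)-\bar f(W_0)\|^2=O(N\delta)\to0 .
\end{equation}
Since also $\|X-f(W_N)\|\to0$, Lemma \ref{l:rep} applies with $X^\circ=\bar f(W_0)$. But $H(X^\circ)\le bm\log|\mathcal X^*|$, so
\[
\tfrac12\log(1+\gamma\Phi)\le b\log|\mathcal X^*|\quad\text{for all }\gamma\ge1 .
\]
This is false for large $\gamma$, and the first part is proved.

\subsection{Average Power Constraints Alone}

Suppose that the second part fails. Take a sequence with $\eps\to0$ and $\delta=o(\min\{\eps^{1/2},\eps/\alpha\})$, and let $N=\lceil\eps^{-1/4}\rceil$. Again (\ref{regime}) holds. Put $X^\circ=f(W_0)$. By Lemma \ref{l:coh} and (\ref{step}), $\|X-X^\circ\|=O(N\sqrt\delta)\to0$, so Lemma \ref{l:rep} applies.

If $b<1$, its conclusion contradicts $g(\gamma,0)\le\frac b2\log(1+\gamma a^2)$ for large $\gamma$.

Now let $b>1$. We have $\|X^\circ\|^2\le ba^2<(1+a^2)^b-1=\Phi$. We reach a contradiction by showing that $\|X^\circ\|^2\ge\Phi-o(1)$ along a subsequence. Write $W=W_0$, and let $|\cdot|_1$ and $|\cdot|_2$ be the trace and Hilbert--Schmidt norms.

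\emph{Step 1: The bound of Lemma \ref{l:rep} is tight.} Since $\|W-\hat S\|^2\to D_*$,
\[
I(W;Y,V)\le bmC+\tfrac m2\log(1+\tau D_*)+o(m).
\]
Also, $I(X;Y|W,V)\le\frac12E|X-X^\circ|^2=o(m)$. With (\ref{cont}), these give $\limsup e^{2g(1,\tau)}\le1+\tau+\Phi$. For $\tau'>\tau$, concavity in $\gamma$ then yields
\[
\limsup e^{2g(\gamma,\tau')}\le(1+\tau')\Big(1+\frac{\Phi}{1+\tau'}\Big)^{\gamma}.
\]
An observation of $W$ at SNR $\tau'$ is equivalent to two independent ones at SNRs $\tau$ and $\tau'-\tau$. As in \cite{RFZ}, the conditional entropy power inequality therefore gives
\[
e^{2g(\gamma,\tau')}\ge e^{2g(\gamma,\tau)}+\tau'-\tau .
\]
Letting $\tau'\to\infty$ shows that $\limsup e^{2g(\gamma,\tau)}\le J$. Hence $g\to\frac12\log J$.

\emph{Step 2: Posterior covariances.} Let $\mathcal O=(\sqrt\gamma X^\circ+Z,V)$. Let $\hat X$, $\hat W$, $\Sigma_X$, $\Sigma_W$ and $\Sigma_{XW}$ be the conditional means and covariances of $X^\circ$ and $W$ given $\mathcal O$. The derivative formulas for Gaussian channels \cite{GSV,PP} state that
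\begin{gather*}
2mg_\gamma=E\tr\Sigma_X,\qquad 2mg_\tau=E\tr\Sigma_W,\\
-2mg_{\gamma\gamma}=E|\Sigma_X|_2^2,\qquad-2mg_{\tau\tau}=E|\Sigma_W|_2^2,\\
-2mg_{\gamma\tau}=E|\Sigma_{XW}|_2^2 .
\end{gather*}
Since $|\Sigma_{XW}|_2^2\le|\Sigma_X|_2|\Sigma_W|_2$, the function $g$ is concave. On $\{\gamma>1,\tau>0\}$, its first derivatives therefore converge locally uniformly to those of $\frac12\log J$, and its second derivatives converge as distributions. Thus
\begin{align*}
e_1&=\tfrac1mE|\Sigma_W-I_m/J|_2^2=-2g_{\tau\tau}-4g_\tau/J+1/J^2,\\
e_2&=-2(\partial_\gamma-\Phi\,\partial_\tau)^2g
\end{align*}
tend to zero as distributions. Both are nonnegative, so they tend to zero locally in $L^1$. Pass to a subsequence along which they converge almost everywhere. Fix $(\gamma,\tau)$ such that they tend to zero at both $(\gamma,\tau)$ and $(2\gamma,2\tau)$.

\emph{Step 3: The encoder is nearly affine on the posterior.} Given $\mathcal O$, let $\mathsf K_X$ and $\mathsf K_W$ be the positive integral operators on $L^2$ of the posterior of $W$ with kernels
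\[
(X^\circ(s)-\hat X)\cdot(X^\circ(s')-\hat X),\qquad\Phi\,(s-\hat W)\cdot(s'-\hat W).
\]
Put $\Delta=\mathsf K_X-\mathsf K_W$. By Step 2, $E\tr\Delta=o(m)$ and $E|\Delta|_2^2=me_2=o(m)$. Since $\mathsf K_W$ has rank at most $m$, the operator $\Delta$ has at most $m$ negative eigenvalues. Hence $|\Delta|_1\le\tr\Delta+2\sqrt m\,|\Delta|_2$, and $E|\Delta|_1=o(m)$.

Minimize over $n\times m$ matrices with $A^TA=I_m$, which exist because $n\ge m$. The singular value decomposition gives
\begin{align*}
&\min_AE\big[\,|X^\circ-\hat X-\sqrt\Phi A(W-\hat W)|^2\,\big|\,\mathcal O\big]\\
&\qquad=\tr\mathsf K_X+\tr\mathsf K_W-2\big|\mathsf K_X^{1/2}\mathsf K_W^{1/2}\big|_1\\
&\qquad\le\big|\mathsf K_X^{1/2}-\mathsf K_W^{1/2}\big|_2^2\le|\Delta|_1 .
\end{align*}
The last step is the Powers--St{\o}rmer inequality \cite{PS}, which holds for any two positive trace-class operators. So a measurable minimizer $A=A(\mathcal O)$ satisfies
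\begin{equation}\label{aff}
\|X^\circ-\hat X-\sqrt\Phi A(W-\hat W)\|\to0 .
\end{equation}

Let $\mathcal O'$ be a conditionally independent copy of $\mathcal O$ given $W$, and let $A'=A(\mathcal O')$. Subtracting the two versions of (\ref{aff}) shows that $(A-A')W$ is within $o(1)$ of a function of $(\mathcal O,\mathcal O')$. Hence
\[
E\tr\big[(A-A')^T(A-A')\operatorname{Cov}(W|\mathcal O,\mathcal O')\big]=o(m).
\]
The pair $(\mathcal O,\mathcal O')$ is equivalent to one observation at $(2\gamma,2\tau)$, where $e_1\to0$. Since $|(A-A')^T(A-A')|_2\le4\sqrt m$, we may replace the covariance by $I_m/(2J-1)$. Thus $E|A-A'|_2^2=o(m)$. By this, (\ref{aff}), $e_1\to0$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{cov}
E\Big|\Sigma_X-\frac\Phi JA'A'^T\Big|_1+E\Big|\Sigma_{XW}-\frac{\sqrt\Phi}JA'\Big|_1=o(m).
\end{equation}

\emph{Step 4: The energy.} Define
\[
\Upsilon=\sqrt{\gamma\Phi}\,A'A'^TZ+\sqrt\tau A'Z_V .
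\]
The noises $(Z,Z_V)$ of $\mathcal O$ are independent of $(W,A')$, so $E[\Upsilon|W]=0$ and $\|\Upsilon\|^2=J-1$. The Jacobians of $\hat X$ with respect to $Z$ and $Z_V$ are $\sqrt\gamma\,\Sigma_X$ and $\sqrt\tau\,\Sigma_{XW}$. Gaussian integration by parts and (\ref{cov}) give $\langle\hat X,\Upsilon\rangle\to\sqrt\Phi\,(J-1)/J$. Therefore
\[
\|\hat X-E[\hat X|W]\|^2\ge\Phi(J-1)/J^2-o(1).
\]
On the other hand, $\|X^\circ-\hat X\|^2=2g_\gamma\to\Phi/J$. Since $X^\circ$ is a function of $W$, subtraction gives
\[
\|X^\circ-E[\hat X|W]\|^2\le\Phi/J^2+o(1).
\]
Finally,
\begin{align*}
\Phi/J+o(1)&=\langle X^\circ,X^\circ-\hat X\rangle=\langle X^\circ,X^\circ-E[\hat X|W]\rangle\\
&\le\|X^\circ\|\sqrt\Phi/J+o(1).
\end{align*}
Thus $\|X^\circ\|^2\ge\Phi-o(1)$, which completes the proof of Theorem \ref{t:conv}.

\section{Comparison and Discussion of the Results}

Table \ref{tab} combines Theorems \ref{t:ach} and \ref{t:conv}. Its last row comes from uncoded transmission \cite{GNEG}, whose distortion is
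\[
\frac{1+\eps a_2^2}{1+a_1^2+a_2^2+2\rho a_1a_2}=D_*+O(\eps).
\]

\begin{table}[h]
\centering
\caption{Bounds on $D_{min}-D_*$, up to constant factors, for small $\eps$ and $\alpha\le1$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Model & Link & Lower & Upper\\
\hline
$\kappa<\infty$ & $\alpha\ge\eps^{2/3}$ & $\eps/\alpha$ & $\eps/\alpha$\\
$\kappa<\infty$ & $\alpha\le\eps^{2/3}$ & $\eps^{1/3}$ & $(\eps\log\frac1\eps)^{1/3}$\\
$\kappa=\infty$, $b\ne1$ & $\alpha\ge\eps^{1/2}$ & $\eps/\alpha$ & $\eps/\alpha$\\
$\kappa=\infty$, $b\ne1$ & $\alpha\le\eps^{1/2}$ & $\eps^{1/2}$ & Theorem \ref{t:ach}\\
$\kappa=\infty$, $b=1$ & any & -- & $\eps$\\
\hline
\end{tabular}
\end{table}

We first consider a finite peak limit. For $\alpha\ge\eps^{2/3}$, the excess distortion of jDF is within a constant factor of the optimum. This includes gains far below that of the direct link, where ordinary decode-and-forward is worse than direct transmission. For $\alpha\le\eps^{2/3}$, turning off the relay's receiver increases the least excess distortion by a factor of at most $O((\log\frac1\eps)^{1/3})$.

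Next, let $\alpha=0$. Among the models considered, the excess is $O(\eps)$ if and only if $\kappa=\infty$ and $b=1$. This is exactly the case evaluated in \cite{GEGP}, so that case is unusually favorable to source cooperation. Any bandwidth mismatch, or any finite peak limit however large, changes the order of the loss. These statements are asymptotic: the constants and the range of $\eps$ depend on $\kappa$ and $b$.

Finally, the cube root has a simple origin in each bound. In the scheme, it balances a loss of about $1/k$ from short blocks against a disagreement probability of about $\sqrt{k\eps}$. In the converse, it comes from (\ref{ham}). Near-optimal peak-limited inputs are almost discrete, so their squared distance grows at most linearly in the number of rotation steps, up to a vanishing rounding error. For continuous inputs we have only the quadratic bound $N^2\delta$, which gives the square root.

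\section{Conclusion}

We have bounded the cost of a small discrepancy between the observations of a source and a relay. With a finite peak-to-average power limit above $\pi e/2$ and $\alpha\le1$, this cost has order $\min\{\eps^{1/3},\eps/\alpha\}$, up to a factor $(\log\frac1\eps)^{1/3}$. We do not know whether that factor is necessary. The exact exponent for $\kappa=\infty$, $b\ne1$ and $\alpha=0$ also remains open; our bounds place it between $1/3$ and $1/2$.

\begin{thebibliography}{99}

\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.

\bibitem{GNEG} D. G\"und\"uz, C. T. K. Ng, E. Erkip and A. J. Goldsmith, ``Source transmission over relay channel with correlated relay side information,'' in \emph{Proc. IEEE ISIT}, 2007.

\bibitem{GEGP} D. G\"und\"uz, E. Erkip, A. J. Goldsmith and H. V. Poor, ``Lossy source transmission over the relay channel,'' in \emph{Proc. IEEE ISIT}, 2008, arXiv:0805.2996.

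\bibitem{GEGP2} D. G\"und\"uz, E. Erkip, A. J. Goldsmith and H. V. Poor, ``Joint source-channel cooperative transmission over relay-broadcast networks,'' arXiv:1202.5967.

\bibitem{KU} W. Kang and S. Ulukus, ``A single-letter upper bound for the sum rate of multiple access channels with correlated sources,'' arXiv:cs/0511096.

\bibitem{LT} A. Lapidoth and S. Tinguely, ``Sending a bivariate Gaussian over a Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{Dueck} G. Dueck, ``A note on the multiple access channel with correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.

\bibitem{WKA} A. B. Wagner, B. G. Kelly and Y. Altu\u{g}, ``Distributed rate-distortion with common components,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{SP} F. Shirani and S. S. Pradhan, ``On the sub-optimality of single-letter coding in multi-terminal communications,'' arXiv:1702.01376.

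\bibitem{Pad} A. Padakandla, ``Communicating correlated sources over MAC and interference channels I: Separation-based schemes,'' arXiv:1601.07091.

\bibitem{Smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol. 18, 1971.

\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.

\bibitem{Vit} A. J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.

\bibitem{Lee} L.-N. Lee, ``Short unit-memory byte-oriented binary convolutional codes having maximal free distance,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.

\bibitem{LEG} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

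\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021, arXiv:1812.03616.

\bibitem{AS} O. Angel and Y. Spinka, ``Pairwise optimal coupling of multiple random variables,'' arXiv preprint, 2019.

\bibitem{KO} G. Kindler and R. O'Donnell, ``Gaussian noise sensitivity and Fourier tails,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2012.

\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.

\bibitem{RFZ} Z. Reznic, M. Feder and R. Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

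\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{PS} R. T. Powers and E. St{\o}rmer, ``Free states of the canonical anticommutation relations,'' \emph{Comm. Math. Phys.}, vol. 16, 1970.

\end{thebibliography}
\end{document}
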